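\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Threshold for Recovering Worst-Case\\ Overlapping Clusters from Same-Cluster Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ elements belongs to at most $\Delta$ of $k$ unknown clusters, and an oracle tells us whether two elements share a cluster. Huleihel, Mazumdar, M\'edard and Pal recovered arbitrary clusters when each has many elements of its own. They conjectured that the answers determine the clusters as soon as no cluster is covered by $\Delta$ others. We show that the right number is $\Delta^2-\Delta$. If no cluster is covered by that many others, the clustering is unique, with exactly one family of exceptions: the lines of the projective $3$-space of order $\Delta-1$. This is a Whitney theorem for hypergraphs of every rank, with no bound on the intersections of clusters. At the same threshold we find the clusters deterministically, in time polynomial in both $n$ and $\Delta$, while at $(1/9-o(1))\Delta^2$ the problem is NP-hard. Under a quantitative form of the condition, the query complexity is $(1+o(1))nk$ over a wide range of parameters. With noisy answers of bias $\delta$ and fixed $\Delta$, it is $\Theta(nk\log n/\delta^2)$ for large $n$.
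\end{abstract}

\section{Introduction}

A same-cluster query asks whether two given elements have a cluster in common. For disjoint clusters this model is well understood: $nk$ queries suffice \cite{RS07}, and tight bounds are known under noise \cite{MS17,XH22}. Huleihel, Mazumdar, M\'edard and Pal \cite{HMMP19} introduced the overlapping version, where an element may lie in up to $\Delta$ clusters. Here a more basic question comes first, because even the answers to all queries need not determine the clusters.

For example, take four genres $a,b,c,d$ and six films, one for each pair of genres. The true clusters are
\[
\{ab,ac,ad\},\quad\{ab,bc,bd\},\quad\{ac,bc,cd\},\quad\{ad,bd,cd\}.
\]
Every query has the same answer for the four clusters
\[
\{ab,ac,bc\},\quad\{ab,ad,bd\},\quad\{ac,ad,cd\},\quad\{bc,bd,cd\}.
\]

The usual ways to exclude such ambiguity are to draw the memberships at random, or to assume that every cluster has \emph{anchors}, that is, elements lying in no other cluster. Both are analyzed in \cite{HMMP19}. With $\alpha n$ anchors per cluster, $O(n\log(nk)/\alpha)$ noiseless queries suffice \cite[Theorem~8]{HMMP19}. But if every element carries two or more labels, there are no anchors at all. The natural replacement is to ask that no cluster be contained in the union of $t$ others. We call such a clustering \emph{$t$-cover-free}. It is conjectured in \cite[Appendix~K]{HMMP19} that $t=\Delta$ gives uniqueness. How large must $t$ really be, and how much time and how many queries does recovery then take?

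\subsection{Main Results and Techniques}

We first determine the threshold for uniqueness. A $(\Delta^2-\Delta)$-cover-free clustering is determined by the answers, unless one of its connected components consists of the lines of $\PG(3,\Delta-1)$ clustered by points (Theorem~\ref{thm:unique}). In that case planes can replace points. The six films are the degenerate case $\Delta=2$. Thus $t=\Delta^2-\Delta+1$ always suffices, it is optimal whenever $\Delta-1$ is a prime power, and the conjecture fails for every $\Delta\ge2$. The proof shows that a second solution makes a chain of covering inequalities tight, and the equalities yield the axioms of projective geometry.

Next, we find the clusters at this exact threshold, in time polynomial in both $n$ and $\Delta$ (Theorem~\ref{thm:factor}). The main tool is a local search for an independent set among the neighbors of one element. Its analysis never compares sizes of sets, so the clusters may be arbitrarily unbalanced and may nearly coincide. The order $\Delta^2$ is also needed computationally: at $t=(1/9-o(1))\Delta^2$ it is NP-hard to find any clustering that fits the answers (Theorem~\ref{thm:hard}).

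Finally, suppose that every cluster keeps $\alpha n$ elements after any $\Delta^2-\Delta+1$ others are removed. Then $O(nk+\Delta^4\alpha^{-2}\log^2k)$ queries suffice, with an absolute constant, and the coefficient of $nk$ tends to $1$ when $k\gg\Delta^2$ (Theorem~\ref{thm:query}). So $\alpha$ affects only a term that does not grow with $n$. We also handle noisy and dithered oracles (Theorem~\ref{thm:noisy}), which \cite{HMMP19} treats only for random memberships. Lower bounds match the leading terms (Theorem~\ref{thm:lower}). In particular, overlap raises the cost of noisy clustering from $\Theta(n(k+\log n)/\delta^2)$ \cite{XH22} to $\Theta(nk\log n/\delta^2)$.

\subsection{Related Work}

If clusters are viewed as vertices and elements as hyperedges, the answers form the line graph of a hypergraph of rank $\Delta$. For graphs, uniqueness is Whitney's theorem \cite{Whi32}, and our six films are its familiar exception $K_4$. Recognizing line graphs is NP-complete already for rank $4$ \cite{PRT81}. The closest positive results bound the intersections of clusters. They treat hypergraphs whose line graphs have large edge degrees and in which two clusters share at most one element \cite{NRSS82,JKL97}, or at most $p$ elements \cite{BGMS21}. There, true clusters are recognized by their size. The number $\Delta^2-\Delta+1$ arises in that setting as Deza's bound for intersecting linear families \cite{Dez74}. In our setting size gives no such test. The idea of extracting cliques from an independent set of neighbors that cannot be enlarged is classical \cite{Bos63,NRSS82}; what we add is its analysis under cover-freeness. The two families of cliques among the lines of $\PG(3,q)$ are also classical \cite[\S9.3]{BCN89}, as are cover-free families \cite{KS64,EFF85}.

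Arora et al.\ \cite{AGSS12} recover overlapping communities under a gap assumption that is incomparable with ours, in time quasi-polynomial in the overlap. Polynomial-time algorithms are known for random memberships \cite{CSTZ22,GRS25}. Identifiability without anchors is studied in \cite{LX26} for Boolean factor models in which all latent classes occur.

Our query algorithms follow the plan of \cite{HMMP19}: solve a random sample, then place the other elements. To denoise the sample we combine the matching loss of \cite{AHW95} with the trace-norm argument from one-bit matrix completion \cite{DPBW14}.

\subsection{Organization}

Section~\ref{sec:model} sets up the problem and states the uniqueness theorem. Section~\ref{sec:alg} gives the algorithms, their guarantees and the lower bounds. All proofs are in the appendices.

\section{Model and Learning Problem}\label{sec:model}

\subsection{Oracle Types}

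Let $\N_1,\dots,\N_k$ be nonempty subsets of $\N=[n]$, and let $A(x)=\{v:x\in\N_v\}$. This is the support of row $x$ of the $n\times k$ membership matrix $\bA$. The family is a \emph{$\Delta$-clustering} if $1\le|A(x)|\le\Delta$ for all $x$. Clusterings that differ by a relabeling of the clusters are identified. Throughout,
\[
\Delta\ge2,\qquad \tau\triangleq\Delta(\Delta-1).
\]
For $W\subseteq[k]$ put $\N_W=\bigcup_{w\in W}\N_w$. Elements $x$ and $y$ are \emph{similar}, written $x\sim y$, if $A(x)\cap A(y)\neq\emptyset$. This defines the \emph{response graph}. The closed neighborhood of $x$ is $\Gamma(x)=\N_{A(x)}$. A query is a pair of distinct elements, and queries may be adaptive.
\begin{itemize}
\item \emph{Noiseless responses}: the oracle reports whether $x\sim y$.
\item \emph{Noisy responses}: the oracle returns a bit $Y_{xy}$ with mean $p_\ell$, where $\ell=|A(x)\cap A(y)|$. The bits are independent over unordered pairs, and a repeated query gets the same answer. The numbers $p_0<p_1\le\dots\le p_\Delta$ are known and satisfy $p_\ell\le p_0+\ell\delta$, where $\delta\triangleq p_1-p_0$.
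\end{itemize}
The second model contains both noisy oracles of \cite{HMMP19}. For \emph{symmetric noise}, $p_0=(1-\delta)/2$ and $p_\ell=(1+\delta)/2$ for $\ell\ge1$. For \emph{dithered} responses, $p_\ell=\Phi(\ell/\sigma)$, where $\Phi$ is the normal distribution function.

\subsection{Worst-Case Model}

A clustering is \emph{$t$-cover-free} if $\N_v\setminus\N_W\ne\emptyset$ whenever $v\notin W$ and $|W|\le t$. It is \emph{$(t,\alpha)$-cover-free} if all these sets have at least $\alpha n$ elements. With $\alpha n$ anchors per cluster this holds for every $t$. Anchors are not needed, however. For instance, if $k>\Delta^2$ and every $\Delta$-subset of $[k]$ occurs as some $A(x)$, the clustering is $(\tau+1)$-cover-free.

Since $\tau\ge\Delta$, in a $\tau$-cover-free clustering no $x\notin\N_v$ is similar to all of $\N_v$. Hence the clusters are distinct maximal cliques of the response graph. We use this fact freely.

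A $\Delta$-clustering with $k$ clusters is \emph{identifiable} if no other $\Delta$-clustering with at most $k$ clusters has the same response graph. The competing clustering need not be cover-free.

Let $\PG(3,q)$ be the projective $3$-space over the field with $q$ elements. By convention, $\PG(3,1)$ has four points, its lines are the pairs, and its planes are the triples. Each line has $q+1$ points and lies in $q+1$ planes, and each point lies on $q^2+q+1$ lines. A connected component of the response graph is \emph{projective} if its clusters can be identified with the points of $\PG(3,\Delta-1)$ so that its sets $A(x)$ are exactly the lines, with repetitions allowed.

\begin{thm}[Uniqueness]\label{thm:unique}
A $(\Delta^2-\Delta)$-cover-free $\Delta$-clustering is identifiable if and only if it has no projective component. In particular, every $(\Delta^2-\Delta+1)$-cover-free $\Delta$-clustering is identifiable.
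\end{thm}

For $q\le\Delta-1$, the lines of $\PG(3,q)$ form a $(q^2+q)$-cover-free $\Delta$-clustering that is not identifiable, even from $\bA\bA^T$ (Appendix~\ref{app:unique}). So $\Delta^2-\Delta+1$ is optimal when $\Delta-1$ is $1$ or a prime power. By the prime number theorem it is optimal up to a factor $1+o(1)$ in general. Taking $q$ to be the largest power of two below $\Delta$ gives $q^2+q\ge\Delta$, which refutes the conjecture of \cite{HMMP19}. For $\Delta=2$ the conjecture is stated as \cite[Theorem~10]{HMMP19}. Theorem~\ref{thm:unique} shows that this statement needs exactly one exception, namely components formed by the six films with repetitions.

\section{Algorithms and Their Performance Guarantees}\label{sec:alg}

\subsection{Factoring the Response Graph}

We begin with the case where the whole response graph is known. The basic step, Algorithm~\ref{alg:split}, looks at the neighborhood of one element $e$ after discarding a set $Z$.

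\begin{algorithm}[htb]
\caption{\texttt{Split}$(e,Z)$: candidates for the clusters of $e$.}\label{alg:split}
\begin{algorithmic}[1]
\STATE Let $X=\Gamma(e)\setminus Z$. If $X=\emptyset$, return nothing. Otherwise let $I$ consist of one element of $X$.
\STATE For $f\in I$ write $P_f=\{x\in X: x\not\sim y\text{ for all }y\in I\setminus\{f\}\}$. While some $P_f$ contains two dissimilar elements, replace $f$ by these two and recompute the sets $P_f$.
\STATE Return the sets $K_f=\{x\in\Gamma(e): x\sim z\text{ for all }z\in P_f\}$, for $f\in I$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:split}
Consider any $\Delta$-clustering. Let $W\subseteq[k]$ and $d=|A(e)\setminus W|$. Then \texttt{Split}$(e,\N_W)$ returns at most $d$ sets. They include every cluster $\N_v$, $v\in A(e)\setminus W$, that cannot be covered by at most $|W|+\Delta d-1$ other clusters.
\end{lem}

With $W=\emptyset$, the lemma finds every cluster that is not covered by $\Delta^2-1$ others, whatever the remaining clusters look like. With $W=\{w\}$ and $w\in A(e)$, it needs only $\tau$. So at the exact threshold, a single known cluster reveals its whole component. Algorithm~\ref{alg:factor} tries a short list of seeds, and we prove that one of them is a cluster.

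\begin{algorithm}[htb]
\caption{\texttt{Factor}: recovering the clusters. It is run on each connected component.}\label{alg:factor}
\begin{algorithmic}[1]
\STATE For all $e\sim g$, including $e=g$, take as \emph{seeds} the sets returned by \texttt{Split}$(e,\Gamma(g))$, and the sets $K\cap\Gamma(g)$ with $K$ returned by \texttt{Split}$(e,\emptyset)$.
\FOR{each seed $K_0$}
\STATE Let $\calF=\{K_0\}$, and let all elements be unmarked.
\STATE While some unmarked $x$ lies in some $K\in\calF$, add the output of \texttt{Split}$(x,K)$ to $\calF$ and mark $x$.
\STATE Keep $\calF$ if it is a $\Delta$-clustering of the component with the given response graph.
\ENDFOR
\STATE Return a kept family with the fewest sets.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Efficient recovery]\label{thm:factor}
Given $\Delta$ and the response graph of a $(\Delta^2-\Delta)$-cover-free $\Delta$-clustering with $k$ clusters, Algorithm~\ref{alg:factor} runs in time $O(\Delta^2n^5)$. It returns a $\Delta$-clustering with the same response graph and at most $k$ clusters. If there is no projective component, it returns the true clustering.
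\end{thm}

One might hope that projective spaces are isolated accidents, and that a consistent clustering can still be found for much smaller $t$. The next result rules this out, unless $\mathrm{P}=\mathrm{NP}$, already at $t=(1/9-o(1))\Delta^2$.

\begin{thm}[Hardness]\label{thm:hard}
Fix a prime power $q\ge3$ and $\Delta\ge3q+5$. It is NP-hard to distinguish response graphs of $(q^2-2)$-cover-free $\Delta$-clusterings from graphs that are not the response graph of any $\Delta$-clustering.
\end{thm}

\subsection{Noiseless Responses}

We now count queries. From here on the algorithms are given $k$, $\Delta$, $t$, $\alpha$ and the error probability $\eps$. They abort if a step cannot be carried out or the stated number of queries would be exceeded. A \emph{sunflower at $v$} is a sequence of elements $z$ of $\N_v$ whose sets $A(z)\setminus\{v\}$ are pairwise disjoint.

\begin{algorithm}[htb]
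\caption{\texttt{Recover}: noiseless responses. All test elements $z$ are taken from $\calS$.}\label{alg:query}
\begin{algorithmic}[1]
\STATE Query all pairs in a uniformly random set $\calS$ of $\min(m,n)$ elements, and run \texttt{Factor} on $\calS$.
\FOR{each $x\notin\calS$}
\STATE Let $W=\emptyset$. For $v=1,\dots,k$: if $v\notin W$, query $x$ with some $z\in\N_v\setminus\N_W$, and on a positive answer add $A(z)$ to $W$. Stop early after $\Delta$ positive answers.
\STATE If $|W|>\tau+1$, let $z_1$ be the first positive test. For each $v\in A(z_1)$, query $x$ with a sunflower of length $\Delta+1$ at $v$, and delete $v$ from $W$ if some answer is negative.
\STATE For each $v\in W$, query $x$ with some $z\in\N_v\setminus\N_{W\setminus\{v\}}$. Put $x$ in cluster $v$ if the answer is positive.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:query}
Let $m=\lceil\alpha^{-1}(\Delta^2\ln k+\ln(1/\eps))\rceil$. Algorithm~\ref{alg:query} runs in polynomial time and recovers any $(\tau+1,\alpha)$-cover-free $\Delta$-clustering with probability at least $1-\eps$. Its number of queries is at most
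\[
n\cdot\min\{4k,\;k+2\Delta^2+1\}+\binom m2 .
\]
\end{thm}

The idea is that a negative test discards a cluster for the price of one query. A positive test is ambiguous, but the positive tests have disjoint memberships, so there are at most $\Delta$ of them.

\subsection{Noisy and Dithered Responses}

For $t\ge\tau+1$ define
\[
r=\min\{2\Delta,\ \lfloor t/(\Delta-1)\rfloor+1\},\qquad \gamma=1-\Delta/r .
\]
Then $\gamma\ge1/(\Delta+1)$ always, and $\gamma=1/2$ when $t\ge2\Delta^2$.

\begin{thm}\label{thm:noisy}
Let $t\ge\tau+1$. There is $m=\mathrm{poly}(\Delta,1/\alpha,1/\delta,1/\eps,\log n)$ such that, if $n\ge m$, a polynomial-time algorithm recovers any $(t,\alpha)$-cover-free $\Delta$-clustering from noisy responses with probability at least $1-\eps$. Its number of queries is at most
\[
nk\left\lceil\frac{2\ln(3nk/\eps)}{\gamma^2\delta^2}\right\rceil+\binom m2 .
\]
\end{thm}

\texttt{Factor} cannot be trusted if even one answer is wrong. We therefore denoise a large sample by a convex program, until so few errors remain that a smaller random subsample contains none. The algorithm is given in Appendix~\ref{app:noisy}.

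\subsection{Information-Theoretic Lower Bounds}

The following bounds hold even for clusterings with anchors and with at most two clusters per element.

\begin{thm}\label{thm:lower}
Let $k\ge2$, $s=\lceil\alpha n\rceil$, $ks\le n/2$ and $\eps\le1/3$, and let $t$ be arbitrary. Suppose an adaptive randomized algorithm makes at most $Q$ queries and recovers every $(t,\alpha)$-cover-free $\Delta$-clustering with $k$ clusters with probability at least $1-\eps$.
\begin{enumerate}
\item For noiseless responses, $Q\ge(1-2\eps)(k-1)(n-ks)$ and $Q\ge n^2/(16s^2)$.
\item For symmetric noise with $\delta\le1/2$, and $n\ge n_0$, we have $Q\ge c\,nk\ln n/\delta^2$. Here $c>0$ and $n_0$ are absolute constants.
\end{enumerate}
\end{thm}

\subsection{Summary Table}

Table~\ref{tab} compares our results with the worst-case results of \cite{HMMP19} for general $\Delta$. Suppose that $k/\Delta^2\to\infty$, $\alpha k\to0$ and $\Delta^2\alpha^{-1}\log k=o(\sqrt{nk})$. Then Theorems~\ref{thm:query} and~\ref{thm:lower} show that $(1+o(1))nk$ noiseless queries are necessary and sufficient for vanishing error. Under symmetric noise the bounds match up to a constant when $n$ is large and either $\Delta$ is fixed or $t\ge2\Delta^2$.

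Two gaps remain. We do not know the computational complexity for $t$ between about $\Delta^2/9$ and $\Delta^2-\Delta$. Also, the additive terms are not shown to be tight: the noiseless one is within a factor $O(\Delta^4\log^2k)$ of the lower bound, and the noisy one is a large polynomial.

\begin{table}[htb]
\centering\small
\caption{Worst-case guarantees, for constant error probability. The last row assumes fixed $\Delta$.}\label{tab}
\begin{tabular}{llll}
\toprule
Task & \cite{HMMP19}, with anchors & This paper & Limit\\
\midrule
Uniqueness & yes & $t\ge\Delta^2-\Delta+1$ & $\PG(3,\Delta-1)$ at $t=\Delta^2-\Delta$\\
Polynomial time & yes & $t\ge\Delta^2-\Delta$ & NP-hard at $t\approx\Delta^2/9$\\
Noiseless queries & $O(n\log(nk)/\alpha)$ & $O(nk+\Delta^4\alpha^{-2}\log^2k)$ & $\Omega(nk+\alpha^{-2})$\\
Noisy queries & not treated & $O(nk\log n/\delta^2)+m^2$ & $\Omega(nk\log n/\delta^2)$\\
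\bottomrule
\end{tabular}
\end{table}

\begin{appendices}

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

\subsection{Projective components are ambiguous}

Cluster the lines of $\PG(3,q)$ by points. Of the $q^2+q+1$ lines through a point, any other point lies on exactly one. So the clustering is $(q^2+q)$-cover-free and not $(q^2+q+1)$-cover-free. For $q=\Delta-1$ we have $q^2+q=\tau$, so the second sentence of the theorem follows from the first.

Now cluster the same lines by planes. There are as many planes as points, and each line lies in $q+1$ of each. Two distinct lines either share one point and one plane, or share neither. Hence $\bA\bA^T$ and the response graph are unchanged. The clustering is different, because the lines of a plane have no common point. This proves the ``only if'' part.

\subsection{The local structure of a second solution}

Let the true clustering be $\tau$-cover-free, and let $C_1,\dots,C_{k'}$, with $k'\le k$, be a $\Delta$-clustering with the same response graph. Extend each $C_j$ to a maximal clique $D_j$, and put $J(e)=\{j:e\in C_j\}$. Then
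\[
|J(e)|\le\Delta,\qquad \Gamma(e)=\bigcup_{j\in J(e)}D_j .
\]
Call $e$ \emph{bad} if some $\N_v$ with $v\in A(e)$ is not among the cliques $D_j$, $j\in J(e)$.

Suppose no element is bad. Then all $k$ true clusters occur among the $D_j$, so $k'=k$ and each occurs exactly once. If $D_j=\N_v$, every $e\in\N_v$ must have $j\in J(e)$, and so $C_j=\N_v$. The two clusterings are then equal. It remains to show that a component with a bad element is projective.

\begin{lem}\label{lem:bad}
Let $e$ be bad.
\begin{enumerate}
\item[(a)] $|J(e)|=\Delta$, and no $D_j$ with $j\in J(e)$ is a true cluster.
\item[(b)] If $x\sim e$ and $A(e)\not\subseteq A(x)$, then $|A(x)|=\Delta$, and $x\in D_j$ for exactly one $j\in J(e)$.
\end{enumerate}
\end{lem}

\begin{proof}
We first prove the following claim.
\begin{quote}
$(*)$ Let $v\in A(e)$ and $J'\subseteq J(e)$, with $|J'|\le\Delta-1$ and $D_j\ne\N_v$ for all $j\in J'$. Then some $z$ with $A(z)\cap A(e)=\{v\}$ lies in no $D_j$ with $j\in J'$.
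\end{quote}
For $j\in J'$, maximality of $D_j$ gives $x_j\in D_j\setminus\N_v$. We have $D_j\subseteq\Gamma(x_j)$, and $|A(x_j)\setminus A(e)|\le\Delta-1$ because $x_j\sim e$. The set $W=(A(e)\setminus\{v\})\cup\bigcup_{j\in J'}A(x_j)$ omits $v$ and has size at most $(\Delta-1)+(\Delta-1)^2=\tau$. Any $z\in\N_v\setminus\N_W$ proves $(*)$.

(a) Let $v$ witness that $e$ is bad. Let $J'$ be the set of $j\in J(e)$ for which $D_j$ is not a true cluster. If $|J'|\le\Delta-1$, take $z$ from $(*)$. As $z\sim e$, it lies in some $D_j$ with $j\in J(e)\setminus J'$. Then $D_j=\N_w$ with $w\in A(z)\cap A(e)=\{v\}$, contrary to the choice of $v$. So $|J'|=\Delta$.

(b) Choose $v\in A(e)\setminus A(x)$ and $w\in A(e)\cap A(x)$. For each $j\in J(e)$, part (a) lets us apply $(*)$ to $w$ and $J(e)\setminus\{j\}$. This gives $z_j\in D_j$ with $A(z_j)\cap A(e)=\{w\}$. Let $J_x=\{j\in J(e):x\notin D_j\}$, so that $|J_x|\le\Delta-1$. Then
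\[
\N_v\subseteq\Gamma(e)\subseteq\Gamma(x)\cup\bigcup_{j\in J_x}\Gamma(z_j).
\]
The sets $A(x)$ and $A(z_j)$ all contain $w$ and omit $v$. Cover-freeness therefore gives
\[
|A(x)|+(\Delta-1)|J_x|\ \ge\ \tau+1\ =\ \Delta+(\Delta-1)^2 .
\]
This forces $|A(x)|=\Delta$ and $|J_x|=\Delta-1$.
\end{proof}

\begin{lem}\label{lem:spread}
If a component has a bad element, then all its elements $x$ are bad and have $|A(x)|=\Delta$.
\end{lem}

\begin{proof}
If $e$ is bad, $x\sim e$ and $|A(x)|=\Delta$, then $x$ is bad. Indeed, there is $j\in J(e)\cap J(x)$, and $D_j$ is not a true cluster. The other cliques of $x$, at most $\Delta-1$ in number, cannot include its $\Delta$ true clusters.

Given a bad $e$, pick $v\in A(e)$, $j\in J(e)$ and $x\in D_j\setminus\N_v$. By Lemma~\ref{lem:bad}(b), $|A(x)|=\Delta$, so $x$ is bad. Every neighbor $y$ of $x$ has $|A(y)|=\Delta$, either because $A(x)\subseteq A(y)$ or by Lemma~\ref{lem:bad}(b). So $y$ is bad too. Repeating this step reaches the whole component.
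\end{proof}

\subsection{Reconstructing the geometry}

Fix a component as in Lemma~\ref{lem:spread}. Call its true clusters \emph{points} and its distinct sets $A(x)$ \emph{lines}. Every line has $\Delta$ points. Choose one element to represent each line, and let the \emph{block} $B_j$ consist of the lines whose representatives lie in $C_j$. We discard empty blocks. The lines of a block meet pairwise. By Lemma~\ref{lem:bad}, each line lies in exactly $\Delta$ blocks, and two distinct lines that meet lie in exactly one common block.

\emph{At most $\Delta$ lines of a block $B_j$ pass through a point $v$.} Elements with the same set $A(x)$ lie in the same maximal cliques. So if all lines through $v$ were in $B_j$, we would have $\N_v\subseteq D_j$, hence $\N_v=D_j$, contrary to Lemma~\ref{lem:bad}(a). Let $\ell\notin B_j$ be a line through $v$. Each line of $B_j$ through $v$ shares one of the $\Delta$ blocks of $\ell$. No two of them use the same block, since they already share $B_j$. This proves the claim.

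Now fix a point $v$ and a line $\ell$ through it. Every other line through $v$ lies in one of the $\Delta$ blocks of $\ell$. So at most $1+\Delta(\Delta-1)=\tau+1$ lines pass through $v$. On the other hand, picking a second point on each of these lines gives a cover of $\N_v$, and every cover has at least $\tau+1$ points. We conclude that:
\begin{enumerate}
\item[(i)] exactly $\tau+1$ lines pass through each point;
\item[(ii)] two distinct lines share at most one point;
\item[(iii)] if a block has a line through $v$, it has exactly $\Delta$ lines through $v$.
\end{enumerate}

\emph{If distinct points $u,u'$ lie on lines of a block $B$, then a line of $B$ joins them.} Take $\ell\in B$ through $u'$, and assume $u\notin\ell$. The $\Delta$ lines of $B$ through $u$ meet $\ell$, in distinct points by (ii). So one of them contains $u'$.

Two lines that meet lie in a common block, so collinearity is transitive. By connectedness and (ii), any two points lie on exactly one line. If $\Delta=2$, the points and lines form a complete graph of degree $3$, which is $\PG(3,1)$.

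Let $\Delta\ge3$ and $q=\Delta-1$. If $a,b,c,d$ are distinct points and the lines $ab$ and $cd$ meet, then $ac$ and $bd$ lie in a common block, so they meet too. This is Veblen's axiom. Hence the points and lines form a finite projective space of order $q$. In dimension $h$, each point of such a space lies on $1+q+\dots+q^{h-1}$ lines. By (i) this number is $q^2+q+1$, so $h=3$. By the theorems of Veblen--Young and Wedderburn, a finite projective space of dimension at least $3$ is the projective space over a finite field \cite[Ch.~3]{BR98}. So the component is projective. \qed

\section{Proof of Theorem~\ref{thm:factor}}

\subsection{Proof of Lemma~\ref{lem:split}}

The elements of $I$ stay pairwise dissimilar, and each iteration increases $|I|$ by one. For $y\in I$, the sets $A(y)\cap A(e)$ are disjoint nonempty subsets of $A(e)\setminus W$. Hence $|I|\le d$.

Let $v$ be as in the lemma, and consider the final $I$. Suppose $I\cap\N_v=\emptyset$. Then $|I|\le d-1$, and $W\cup\bigcup_{y\in I}A(y)$ omits $v$ and has size at most $|W|+\Delta(d-1)$. So some $z\in\N_v\setminus\N_W\subseteq X$ is dissimilar to all of $I$. For any $f\in I$, both $z$ and $f$ lie in $P_f$, and the loop would not have stopped. Thus there is $f\in I\cap\N_v$.

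Let $x\in\Gamma(e)\setminus\N_v$, and put
\[
U=W\cup(A(e)\setminus\{v\})\cup A(x)\cup\bigcup_{y\in I\setminus\{f\}}A(y).
\]
This set omits $v$. Its first two parts together have $|W|+d-1$ members. There are at most $d$ further parts, and each meets $A(e)\setminus\{v\}$, so each adds at most $\Delta-1$ members. Hence $|U|\le|W|+\Delta d-1$, and there is $z\in\N_v\setminus\N_U$. This $z$ lies in $P_f$ and is dissimilar to $x$, so $x\notin K_f$.

We have shown that $K_f\subseteq\N_v$. Since the loop stopped, $P_f$ is a clique, so $P_f\subseteq K_f\subseteq\N_v$. This in turn gives $\N_v\subseteq K_f$. \qed

\subsection{One true seed is enough}

Let $x\in\N_w$, and apply Lemma~\ref{lem:split} to $x$ with $W=\{w\}$. Then $d\le\Delta-1$ and $|W|+\Delta d-1\le\tau$. So \texttt{Split}$(x,\N_w)$ returns the $d$ other clusters of $x$, and nothing else. By connectedness, a seed that is a true cluster grows into exactly the true clusters of its component.

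Suppose every component has such a seed. Then the output has the right response graph and at most $k$ clusters, and the last sentence of the theorem follows from Theorem~\ref{thm:unique}.

\subsection{Some seed is a true cluster}

Fix a component. There are three cases.

\emph{Case 1: some $e$ has $|A(e)|\le\Delta-1$.} Apply Lemma~\ref{lem:split} with $W=\emptyset$. As $\Delta d-1<\tau$, the call \texttt{Split}$(e,\emptyset)$ returns true clusters. They are seeds, with $g=e$.

\emph{Case 2: some $e,g$ have $2\le|A(e)\cap A(g)|<|A(e)|$.} Take $W=A(g)$. Then $1\le d\le\Delta-2$ and $|W|+\Delta d-1<\tau$. So \texttt{Split}$(e,\Gamma(g))$ returns a true cluster.

\emph{Case 3: neither holds.} Call the distinct sets $A(x)$ lines. They have size $\Delta$, and two of them share at most one point. By cover-freeness, at least $\tau+1$ lines pass through each $v$. A line that omits $v$ meets at most $\Delta$ of them.

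Take any $e$ and the final set $I$ of \texttt{Split}$(e,\emptyset)$. Every cluster of $e$ meets $I$. Otherwise $|I|\le\Delta-1$, the elements of $I$ lie in at most $\tau$ clusters, and the loop would continue as in the proof of Lemma~\ref{lem:split}. Fix $v\in A(e)$ and $f\in I\cap\N_v$. If $A(f)=A(e)$, then $I=\{f\}$, and $P_f=\Gamma(e)$ is a clique containing $\Delta\ge2$ distinct maximal cliques. This is impossible, so $A(f)\cap A(e)=\{v\}$. The other clusters of $e$ therefore meet $I\setminus\{f\}$, and so $P_f\subseteq\N_v$.

Each element of $I\setminus\{f\}$ meets the line $A(e)$, and hence at most $\Delta-1$ other lines through $v$. So $P_f\cup\{e\}$ represents at least $\tau+1-(\Delta-1)^2=\Delta$ lines through $v$. Since $\tau+1\ge\Delta+1$, there is $g\in\N_v$ such that $P_f\cup\{e,g\}$ represents at least $\Delta+1$ of them. No element outside $\N_v$ is similar to all of this set. Hence the seed $K_f\cap\Gamma(g)$ equals $\N_v$.

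\medskip
Finally, a neighborhood contains at most $\Delta$ pairwise dissimilar elements. So for any $Z$, \texttt{Split} makes fewer than $\Delta$ replacements and takes time $O(\Delta n^2)$. There are $O(\Delta n^2)$ seeds. Each needs at most $n$ calls and a check of cost $O(\Delta n^3)$. The total is $O(\Delta^2n^5)$. \qed

\section{Proof of Theorem~\ref{thm:hard}}

Satisfiability is NP-complete when each clause has three distinct variables and each variable occurs at most four times \cite{Tov84}. We reduce from this problem.

\paragraph{Construction.}
For each variable take a copy of the lines of $\PG(3,q)$, where two lines are similar if they meet. Fix a plane $\pi$ and a point $p\notin\pi$. Call a line \emph{special} if it lies in $\pi$ or passes through $p$, and \emph{ordinary} otherwise. Add two \emph{tags}: one similar to the lines in $\pi$, and one similar to the lines through $p$. Reserve a distinct line in $\pi$ for each positive occurrence of the variable, and a distinct line through $p$ for each negative one.

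For each clause, merge its three reserved lines into one element, which keeps all their neighbors. Attach $\Delta-(q+1)$ new \emph{leaves}, that is, elements with a single neighbor, to each ordinary line. Attach $\Delta-(3q+5)$ leaves to each clause element.

Write $O_u$ for the ordinary lines through a point $u$, and $O_\sigma$ for those in a plane $\sigma$. A plane $\sigma\ne\pi$ contains one line of $\pi$ and at most $q+1$ lines through $p$. So $|O_\sigma|\ge q^2-1$, and dually $|O_u|\ge q^2-1$ for $u\ne p$.

\paragraph{Satisfiable formulas.}
For a true variable, take one cluster for each plane, and one more for the lines through $p$. For a false variable, take one cluster for each point, and one more for the lines in $\pi$. Put the tags in the clusters of $\pi$ and $p$, and give each leaf a cluster with its neighbor.

Apart from leaf clusters, an ordinary line lies in $q+1$ clusters. A reserved line lies in $q+1$ if its literal is true, and in $q+2$ otherwise. So a satisfying assignment gives a $\Delta$-clustering with the required graph. Tags and leaves are anchors. Every cluster without one contains at least $q^2-1$ ordinary lines, and any other cluster contains at most one of these. So the clustering is $(q^2-2)$-cover-free.

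\paragraph{The converse.}
Take any $\Delta$-clustering with this graph, and ignore the clusters that contain leaves. Each ordinary line lies in at most $q+1$ of the remaining clusters, and each clause element in at most $3q+5$.

Fix an ordinary line $\ell$. Sort the other lines that meet $\ell$ into a $(q+1)\times(q+1)$ grid: the row is the common point $u$, and the column is the common plane $\sigma$. A cell has $q\ge3$ lines. At most two are special, since $u\ne p$ and $\sigma\ne\pi$. Lines in different rows and different columns are skew. So the other ordinary lines of a cluster containing $\ell$ lie within one row or one column. At most $q+1$ rows and columns must cover the grid, so they are all the rows or all the columns. Therefore the ordinary parts of the clusters of $\ell$ are either exactly the sets $O_u$, $u\in\ell$, or exactly the sets $O_\sigma$, $\sigma\supset\ell$. Say that $\ell$ has \emph{point type} or \emph{plane type} accordingly.

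For $u\in\ell$, the set $O_u$ contains $\ell$ and meets every column, so it is not coplanar. Two ordinary lines that meet share a cluster, so they have the same type. Two skew ordinary lines have $(q+1)^2$ transversals, of which at most two are special. So all ordinary lines of a copy have the same type. Set the variable to true if this is the plane type.

Suppose a copy has point type; the other case is dual. Let $\ell$ be special, let $u\in\ell\setminus\{p\}$, and take $\ell'\in O_u$. A cluster containing $\ell$ and $\ell'$ has ordinary part $O_{u'}$ for some $u'\in\ell'$. All lines of $O_{u'}$ meet $\ell$, and they are not coplanar. So $u'\in\ell$, that is, $u'=u$. Different points $u$ give different clusters. This yields $q+1$ clusters if $\ell\subset\pi$, and $q$ if $p\in\ell$. The tag of $\ell$ needs one more, since it is similar to no ordinary line.

Thus a reserved line accounts for at least $q+1$ clusters, and at least $q+2$ if its literal is false. Each of these clusters contains an ordinary line or a tag of that copy, so different copies give different clusters. A clause with three false literals would need $3q+6$ clusters. Hence the formula is satisfied. \qed

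\section{Proof of Theorem~\ref{thm:query}}

There are at most $k^{\tau+2}\le k^{\Delta^2}$ pairs $(v,W)$ with $v\notin W$ and $|W|\le\tau+1$. The sample misses a given set $\N_v\setminus\N_W$ with probability at most $e^{-\alpha m}$. So with probability at least $1-\eps$, the clustering restricted to $\calS$ has $k$ nonempty clusters and is $(\tau+1)$-cover-free. Assume this holds. By Theorem~\ref{thm:factor}, Step~1 finds $A(z)$ for all $z\in\calS$, up to a common relabeling. Fix $x\notin\calS$.

In Step~3, each test follows at most $\Delta-1$ positive answers. So $|W|\le\tau$ at that time, and the test element exists. The sets $A(z)$ of the positive tests are disjoint, and each meets $A(x)$. If there are $\Delta$ of them, then $A(x)$ consists of exactly one member of each. If there are fewer, then every $v$ outside the final $W$ had a negative test, so $v\notin A(x)$. In both cases $A(x)\subseteq W$.

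Step~4 runs only after $\Delta$ positive answers. A sunflower of length $\Delta+1$ at $v$ can be built greedily, since each new element must avoid at most $\Delta(\Delta-1)$ clusters. An element outside $\N_v$ is similar to at most $\Delta$ of its terms. So exactly the one member of $A(z_1)\cap A(x)$ survives from $A(z_1)$.

At Step~5 we therefore have $A(x)\subseteq W$ and $|W|\le\tau+1$. The test elements exist, and the test for $v$ is positive exactly when $v\in A(x)$.

Step~3 uses at most $k$ queries, and Step~5 at most $\min(k,\tau+1)$. Step~4 uses at most $\Delta(\Delta+1)$. It runs only if $k\ge\tau+2$, in which case $\Delta(\Delta+1)\le2k$. The total for $x$ is at most $\min\{4k,\,k+2\Delta^2+1\}$. \qed

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

\subsection{Denoising a sample}

\begin{lem}\label{lem:denoise}
Given the noisy responses for all pairs in a set $\calU$ of $m$ elements, one can compute in polynomial time a graph on $\calU$ that differs from the response graph in at most $C\Delta m^{3/2}/\delta$ pairs in expectation. Here $C\ge1$ is an absolute constant.
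\end{lem}

\begin{proof}
Let $u:\mathbb{R}\to[0,1]$ interpolate the values $u(\ell)=p_\ell$ linearly on $[0,\Delta]$, and extend it by constants on both sides. It is nondecreasing, so $\phi(z)=\int_0^zu$ is convex and $1$-Lipschitz. Consider
\[
F(M)=\sum_{x<y}\bigl(\phi(M_{xy})-Y_{xy}M_{xy}\bigr)
\]
on the positive semidefinite $m\times m$ matrices of trace at most $\Delta m$. By convex programming, find a feasible $\hat M$ within $1$ of the minimum. Declare $x\sim y$ when $\hat M_{xy}\ge1/2$.

The Gram matrix $M^*_{xy}=|A(x)\cap A(y)|$ is feasible. Let $E$ be the symmetric matrix with zero diagonal and entries $E_{xy}=Y_{xy}-u(M^*_{xy})$. Put $b(z,z^*)=\int_{z^*}^z(u(\xi)-u(z^*))\,d\xi\ge0$. Then
\[
\sum_{x<y}b(\hat M_{xy},M^*_{xy})=F(\hat M)-F(M^*)+\tfrac12\langle E,\hat M-M^*\rangle\le1+\Delta m\|E\| .
\]
Here we used that $|\langle E,M\rangle|\le\|E\|\operatorname{tr}M$ for positive semidefinite $M$. The entries of $E$ above the diagonal are independent, centered and bounded by $1$, so its operator norm satisfies $\mathbb{E}\|E\|=O(\sqrt m)$ \cite[\S4.4]{Ver18}.

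If $z^*=0$ and $z\ge1/2$, then $b(z,z^*)\ge\int_0^{1/2}\delta\xi\,d\xi=\delta/8$. If $z^*\ge1$ and $z<1/2$, then $b(z,z^*)\ge\int_{1/2}^1\delta(1-\xi)\,d\xi=\delta/8$. So every wrong pair contributes at least $\delta/8$ to the sum, and the lemma follows.
\end{proof}

\subsection{The algorithm and its analysis}

We may assume $t\le2\Delta^2$, since lowering $t$ to this value does not change $r$. Set
\[
L=\left\lceil\frac{2\ln(3nk/\eps)}{\gamma^2\delta^2}\right\rceil,\qquad
m_0=\left\lceil\frac8\alpha\Bigl(rL+\ln\frac{3k^{t+1}}{\eps}\Bigr)\right\rceil,\qquad
m=\left\lceil\Bigl(\frac{3C\Delta m_0^2}{\delta\eps}\Bigr)^2\right\rceil .
\]
As $k\le\Delta n$, the number $m$ is polynomial in the stated parameters. The algorithm is as follows.
\begin{enumerate}
\item Query all pairs in a uniformly random set $\calU$ of size $m$, and apply Lemma~\ref{lem:denoise}.
\item Take a uniformly random $\calS\subseteq\calU$ of size $m_0$. Run \texttt{Factor} on the denoised graph restricted to $\calS$.
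\item For each $v$, greedily build $L$ sunflowers of length $r$ at $v$, using $rL$ distinct elements of $\calS$. Form $T_v$ by picking one element from each sunflower, uniformly and independently.
\item Put $x\notin\calS$ in cluster $v$ if the average of $Y_{xz}$ over $z\in T_v$ is at least $p_1-\gamma\delta/2$.
\end{enumerate}
The number of queries is as claimed. We bound three failure events by $\eps/3$ each.

First, a given pair of $\calU$ lies in $\calS$ with probability at most $(m_0/m)^2$, independently of the answers. So $\calS$ contains a wrong pair with probability at most $C\Delta m_0^2/(\delta\sqrt m)\le\eps/3$.

Second, $\calS$ is a uniformly random $m_0$-subset of $\N$. By the Chernoff bound for sampling without replacement, it has fewer than $\alpha m_0/2$ elements in a given set $\N_v\setminus\N_W$, $|W|\le t$, with probability at most $e^{-\alpha m_0/8}$. There are at most $k^{t+1}$ such sets. So, except with probability $\eps/3$, each of them contains at least $rL$ elements of $\calS$.

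If neither event occurs, Step~2 returns the true clustering of $\calS$ by Theorem~\ref{thm:factor}. Step~3 also succeeds, since each new element must avoid at most $(r-1)(\Delta-1)\le t$ clusters and fewer than $rL$ used elements.

Third, consider the ideal run that uses the true graph on $\calS$. It agrees with the real run unless the first event occurs, and its sets $T_v$ are independent of all the answers. Fix $\calS$, $x\notin\calS$ and $v$. The $L$ bits in Step~4 are independent. If $x\in\N_v$, each has mean at least $p_1$. If $x\notin\N_v$, the numbers $|A(x)\cap A(z)|$ sum to at most $\Delta$ over a sunflower. Since $p_\ell\le p_0+\ell\delta$, each bit then has mean at most $p_0+\delta\Delta/r=p_1-\gamma\delta$. By Hoeffding's inequality, the decision is wrong with probability at most $e^{-L\gamma^2\delta^2/2}\le\eps/(3nk)$. A union bound over $(x,v)$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

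In all instances below, every cluster has at least $s$ anchors and every element lies in at most two clusters. So they are $(t,\alpha)$-cover-free $\Delta$-clusterings.

\subsection{Noiseless responses}

Fix $s$ anchors for each cluster, and call the other $N=n-ks$ elements \emph{free}. In the \emph{base instance}, the free elements lie in cluster $1$ only. For free $x$ and $v\ge2$, an \emph{$(x,v)$-query} pairs $x$ with an anchor of $v$. Adding $x$ to cluster $v$ changes the answers to these queries only. Hence, on the base instance, the probability of a correct output without an $(x,v)$-query is at most $\eps$. So an $(x,v)$-query is made with probability at least $1-2\eps$. Summing over $(x,v)$ gives the first bound.

For the second bound, let clusters $3,\dots,k$ be fixed disjoint sets of size $s$. The remaining $N'\ge n/2+2s\ge4$ elements form the \emph{core}. Choose disjoint $s$-subsets $X,X'$ of the core uniformly at random. Put $X$ in cluster $1$ only, $X'$ in cluster $2$ only, and the rest of the core in both.

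Fix the coins of the algorithm, and run it with a positive answer to every pair inside the core. The real run differs from this one only if a queried pair joins $X$ to $X'$. This has probability at most $2Qs^2/(N'(N'-1))$. The output of the fixed run is correct with probability at most $1/6$, since at least $\binom{N'}2\ge6$ clusterings are equally likely. Thus $2Qs^2/(N'(N'-1))\ge2/3-1/6$, and $Q\ge n^2/(16s^2)$.

\subsection{Symmetric noise}

Use the same anchors and $N\ge n/2$ free elements as in the base instance. For each free $x$, independently, let $\theta_x=1$ with probability $1/2$, and otherwise let $\theta_x$ be uniform on $\{2,\dots,k\}$. Put $A(x)=\{1,\theta_x\}$. Recovering the clustering determines $\theta$. Only the answers to $(x,v)$-queries depend on $\theta$, and we may assume that no query is repeated.

Let $S_{xv}$ be the number of negative answers minus the number of positive answers to $(x,v)$-queries. Put $\lambda=\ln\frac{1+\delta}{1-\delta}\le3\delta$. Given the transcript, the $\theta_x$ are independent, and the posterior odds of $\theta_x=v$ against $\theta_x=1$ are $e^{-\lambda S_{xv}}/(k-1)$. Hence the posterior probability of the true $\theta$ is at most $1/(1+R)$, where
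\[
R=\frac1{k-1}\sum_{x:\,\theta_x=1}\ \sum_{v\ge2}e^{-\lambda S_{xv}} .
\]

Given $\theta$, we may draw the successive answers to the $(x,v)$-queries in advance, as an infinite i.i.d.\ sequence. Let $T=\lfloor\ln n/(6\delta^2)\rfloor$. Call $(x,v)$ \emph{typical} if $\theta_x=1$ and, in each prefix of length at most $T$, the negative answers exceed the positive ones by at most $\delta T+2\sqrt T$. By Kolmogorov's maximal inequality, a pair is typical with probability at least $\frac12\cdot\frac34$. The fractions of typical pairs for different $x$ are independent. By Hoeffding's inequality, at least $N(k-1)/4$ pairs are typical, except with probability $e^{-N/32}$.

Suppose $Q\le N(k-1)T/8$. Then at most $N(k-1)/8$ pairs $(x,v)$ receive more than $T$ queries. So, except with probability $e^{-N/32}$,
\[
R\ \ge\ \frac N8\exp\bigl(-3\delta^2T-6\delta\sqrt T\bigr)\ \ge\ \frac{\sqrt n}{16}\,e^{-\sqrt{6\ln n}}\ \ge\ n^{1/3}
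\]
for large $n$. Conditioning on the transcript shows that the event ``the output is correct and has posterior probability at most $n^{-1/3}$'' has probability at most $n^{-1/3}$. So the algorithm succeeds with probability at most $e^{-N/32}+n^{-1/3}<2/3$, a contradiction. Hence $Q>N(k-1)T/8\ge c\,nk\ln n/\delta^2$. \qed

\end{appendices}
\end{document}
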